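# k-Center from Noisy Distance Samples: Extra Centers and a Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-center problem on $n$ points of an unknown general metric space. Each query returns one distance plus independent unit-variance Gaussian noise, and the optimal radius is normalized to lie in $[1,2]$. A greedy algorithm run on averaged distances attains the ratio $2+\varepsilon$ with $\tilde O(nk/\varepsilon^2)$ queries. We show that for every fixed $\beta>1$ and large $k$, this ratio is attained with $\beta k$ centers, in polynomial time, using $\tilde O(nk+n/\varepsilon^2)$ queries. Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and that $k$ and $1/\varepsilon$ are fixed positive powers of $n$ with $k$ sublinear. Then this bound is optimal among polynomial-time algorithms up to logarithmic factors, and no such algorithm attains the ratio exactly two. Unlimited computation changes the answer: for large $k$ and $n/k$, the query complexity is $n\min\{\varepsilon^{-2},n/k\}^{1/\lfloor\beta\rfloor}$, up to a factor of $k$ and logarithmic factors. Finally, for large $k$ and $n\varepsilon^2\ge k^2\ln n$, every algorithm restricted to exactly $k$ centers needs $\Omega(nk^{1/3}/\varepsilon^2)$ queries.

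## I. Introduction

When distances come from delay measurements or human judgments, the main cost of clustering is often the cost of measuring them. The $k$-center problem asks for $k$ points that minimize the largest distance from a point to its nearest center. Given exact distances, the farthest-first greedy algorithm achieves the ratio two with $nk$ distance evaluations [2], and no smaller ratio is possible in polynomial time unless $\mathrm P=\mathrm{NP}$ [4].

Jali, Karamchandani and Moharir [1] studied this problem when distances can only be sampled with noise. Their algorithms reproduce the greedy centers stage by stage, at a cost that grows as the gaps between competing distances shrink. Their lower bound applies to algorithms that reproduce these same centers in the same order. They left open the problem of proving a general lower bound and designing algorithms to match it.

We address this problem in the worst case, for their Noisy Distance Sampling model on general metrics. An algorithm may return any sufficiently good set of centers. Estimating one distance to accuracy $\varepsilon$ takes about $1/\varepsilon^2$ queries, so the question is how many distances must be known that accurately. The greedy algorithm uses $k$ of them per point. We find that the necessary number depends on two other resources: the number of centers that may be opened, and the running time.

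## II. Our Contributions

Let $\Lambda=\min\{\varepsilon^{-2},n/k\}$. The following results concern the ratio $2+\varepsilon$ and assume that $k$ and $n/k$ exceed suitable constants.

*(a)* We design a polynomial-time algorithm, NS-Sieve, which opens $k+t$ centers for any $1\le t\le k$ and makes $\tilde O\big(\frac kt(nk+n/\varepsilon^2)\big)$ queries. Thus one percent more centers reduces the number of accurate distances per point from $k$ to polylogarithmic. In contrast, reproducing the greedy centers can require $\Omega(nk/\varepsilon^2)$ queries when all gaps are zero or $\varepsilon$.

*(b)* Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, $k=\lceil n^\kappa\rceil$ with $0<\kappa<1$, and $\varepsilon=n^{-\nu}$ with $\nu>0$. For every fixed $\beta>1$, we show that the optimal query complexity of polynomial-time algorithms with $\beta k$ centers is $\tilde\Theta(nk+n/\varepsilon^2)$. The ratio exactly two is then unattainable in polynomial time for any fixed $\beta\ge1$, although $\tilde O(n^2)$ queries contain enough information for it.

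*(c)* With unlimited computation and any fixed $\beta\ge1$, we show that the query complexity lies between $\tilde\Omega(n\Lambda^{1/\lfloor\beta\rfloor})$ and $\tilde O(nk\Lambda^{1/\lfloor\beta\rfloor})$. The exponent of $\Lambda$ therefore drops at each integer value of $\beta$, while in (b) it does not drop at all. For example, take $2k$ centers, $k=n^{0.1}$ and $\varepsilon=n^{-0.4}$. Then $\tilde O(n^{1.5})$ queries suffice, but polynomial-time algorithms need $\Omega(n^{1.8})$ under the assumption in (b).

*(d)* If $n\varepsilon^2\ge k^2\ln n$ and $0\le t\le k/20$, we show that every algorithm with $k+t$ centers needs $\Omega(\min\{k/t,k^{1/3}\}\,n/\varepsilon^2)$ queries. In this range, the trade-off in (a) is optimal up to logarithmic factors whenever $t\ge k^{2/3}$ and $\varepsilon^{-2}\ge k$.

## III. Related Work

The closest work is [1], and a similar oracle was used for nearest neighbor graphs in [5]. The bounds in [1] are instance-dependent and are stated for normalized squared Euclidean distances. Ours are worst-case bounds for general metrics. With exact queries, an $\Omega(nk)$ lower bound for $k$-center appears in [11], and our Theorem 1 is a routine noisy counterpart.

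Other work uses noisy comparisons [6], or a weak oracle with persistent errors together with an exact strong oracle [7], [8], [9]. In [10] the weak oracle is a $c$-approximation of the metric, and beating the ratio $c$ is shown to need $\Omega(n)$ strong queries. In our model, accuracy is bought by repetition, and we seek its price as the ratio approaches two.

Several of our ingredients are borrowed. The search over a radius is that of Hochbaum and Shmoys [3]. Sampling centers while repeatedly halving the set of uncovered points is used in [12] and [7]. Our exponential-time algorithm applies element sampling from streaming and sublinear set cover [13], [14], [16], where exponents of the form $1/\alpha$ for an $\alpha$-approximation are known to arise [15], [16]. Random sets that miss each element with small probability are used for lower bounds in [16]. Our hardness proof starts from the usual reduction to distances in $\{1,2\}$ [4] and iterates partial covers as in [17]. The change-of-measure tools are standard in the bandit literature [19], [20].

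Section IV defines the model and Section V states the lower bounds. Section VI presents the algorithms, and Section VII lists what remains open. Proofs are given in the appendices.

## IV. Problem Setup

Let $d$ be an unknown metric on a set $\mathcal V$ of $n>k$ points. For $\mathcal S\subseteq\mathcal V$, define
$$\Delta(\mathcal S)=\max_{v\in\mathcal V}\min_{x\in\mathcal S}d(v,x),\qquad \mathrm{OPT}=\min_{|\mathcal S|\le k}\Delta(\mathcal S).$$
A query to the pair $(x,v)$ returns $d(x,v)$ plus a fresh $\mathcal N(0,1)$ variable. We assume $1\le\mathrm{OPT}\le2$, which fixes the signal-to-noise ratio, and $0\le\varepsilon\le1/2$.

An **$(s,\varepsilon)$-algorithm** returns, on every such metric and with probability at least $2/3$, a set $\mathcal S$ with $|\mathcal S|\le s$ and $\Delta(\mathcal S)\le(2+\varepsilon)\mathrm{OPT}$. It may be randomized and adaptive. Its limits on queries and on output size must hold for every sequence of answers.

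An algorithm is **efficient** if it runs in time polynomial in $n$ and $1/\varepsilon$, or in $n$ alone when $\varepsilon=0$. Such an algorithm reads polynomially many bits of each answer, so the oracle for a known metric can be simulated with negligible error. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $n/\varepsilon$, or in $n$ when $\varepsilon=0$. We set $\Lambda=n/k$ when $\varepsilon=0$.

## V. Lower Bounds

We begin with two baselines.

**Theorem 1.** *Let $k\ge2$ and $k\le s\le n/2$.*

1. *Every $(s,\varepsilon)$-algorithm makes $\Omega(nk)$ queries.*
2. *Let $\varepsilon>0$. Suppose an algorithm returns a possible output of the greedy algorithm, with probability $2/3$, on every metric with distances in $\{1,1+\varepsilon\}$. Then it makes $\Omega(nk/\varepsilon^2)$ queries.*

The next two bounds place no restriction on the algorithm.

**Theorem 2.** *Fix $\beta\ge1$. If $k$ and $n/k$ exceed a constant depending on $\beta$, every $(\beta k,\varepsilon)$-algorithm makes*
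$$\Omega\Big(n\,(\Lambda/\ln n)^{1/\lfloor\beta\rfloor}\Big)$$
*queries. The implied constant depends only on $\beta$.*

**Theorem 3.** *Suppose $k$ exceeds an absolute constant, $0\le t\le k/20$, and $n\varepsilon^2\ge k^2\ln n$. Every $(k+t,\varepsilon)$-algorithm makes*
$$\Omega\Big(\min\{k/t,\,k^{1/3}\}\,\frac n{\varepsilon^2}\Big)$$
*queries, where $k/0=\infty$.*

Both theorems come from one construction, given in Appendix B. It hides a few outliers whose distances differ from those of ordinary points by only $2\varepsilon$. An algorithm can search for the outliers, or protect itself by opening centers close to every possible outlier. The second option exceeds its budget unless it finds many of the optimal centers, which are hidden among decoys. Balancing the costs of these searches gives the exponents $1/\lfloor\beta\rfloor$ and $1/3$.

For efficient algorithms, the dependence on $\varepsilon$ does not improve with $\beta$.

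**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\beta\ge1$ and rationals $\kappa\in(0,1)$ and $\nu>0$, and let $k=\lceil n^\kappa\rceil$.*

1. *There is $c=c(\beta)>0$ such that, for $\varepsilon=n^{-\nu}$, no efficient $(\beta k,\varepsilon)$-algorithm makes at most $cn/\varepsilon^2$ queries for all large $n$.*
2. *There is no efficient $(\beta k,0)$-algorithm.*

On a metric with distances in $\{1,2\}$, every nonempty set of centers is a 2-approximation. However, an algorithm with few queries cannot rule out that some points have been moved slightly away from all others. It must therefore place almost every point within distance one of a center, and this is a set cover problem. The proof is in Appendix C.

## VI. Algorithms

Our algorithms use two estimates of each distance, computed on first use and then stored. The *coarse* estimate $\hat d$ averages $O(\log n)$ answers, and the *fine* estimate $\tilde d$ averages $O(\varepsilon^{-2}\log n)$ answers. We may imagine all estimates drawn in advance. With probability at least $0.99$,
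$$|\hat d-d|\le1/4\quad\text{and}\quad|\tilde d-d|\le\varepsilon/4\quad\text{on all pairs}.$$
We fix estimates with this property from now on. For a radius $r\ge1$, let
$$A(f)=\{v:\hat d(f,v)\le r+\tfrac14\},\qquad B(a)=\{v:\tilde d(a,v)\le2r+\tfrac\varepsilon4\}.$$
The relation $v\in A(f)$ is symmetric. Points of $A(f)$ lie within $r+1/2\le2r$ of $f$, and points of $B(a)$ lie within $2r+\varepsilon/2$ of $a$.

If $r\ge\mathrm{OPT}$, fix an optimal partition into clusters $\mathcal C_i$ with centers $c_i$. The triangle inequality gives
$$\mathcal C_i\subseteq A(c_i),\qquad \mathcal C_i\subseteq B(a)\ \text{ for every }a\in\mathcal C_i.\tag{1}$$

For $\varepsilon>0$, it suffices to give a procedure for a given $r$ with two properties:

- Every set it returns has at most $s$ points and satisfies $\Delta\le2r+\varepsilon/2$.
- If $r\ge\mathrm{OPT}$, it returns a set with probability at least $1/2$.

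Indeed, run a binary search on a grid of spacing $\varepsilon/4$ covering $[1,2]$, repeating each call $O(\log(2/\varepsilon))$ times. With probability at least $0.9$, it returns a set obtained at some $r\le\mathrm{OPT}+\varepsilon/4$. This set has $\Delta\le2\,\mathrm{OPT}+\varepsilon\le(2+\varepsilon)\mathrm{OPT}$.

### A. NS-Sieve

#### 1) NS-Sieve: Algorithm

Let $U$ be the set of points not yet known to be covered. A randomly chosen center $a$, which we call an *anchor*, covers its whole cluster by (1). Testing every point of $U$ against $a$ would be too expensive. Instead, we look for a point $f\in A(a)$ such that $A(f)$ contains many points covered by $a$, and use fine estimates only inside $A(f)$.

This is economical when all sets $A(f)\cap U$ are small. We therefore first open, as a center, any point $f$ for which this set is large. These *heavy* centers are temporary. The algorithm runs in epochs, each of which devotes half of the remaining budget to heavy centers and half to new anchors. An epoch that needs more anchors is abandoned, and only its anchors are kept.

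Sizes are checked by sampling. For $X\subseteq U$ and $h>0$, the test $\mathrm{Large}(X,h)$ answers no if $|U|<h$. Otherwise it draws $\lceil C_0|U|\ln n/h\rceil$ uniform points of $U$, and answers yes if the resulting estimate of $|X|$ is at least $3h/2$. We say that it *errs* if it answers no with $|X|\ge2h$, or yes with $|X|<h$. For a large constant $C_0$, Chernoff bounds make the error probability at most $n^{-10}/100$.

We may assume $k+t\le n$, since otherwise $\mathcal V$ is a valid output. Let $L=\lfloor\log_2n\rfloor+1$.

**Algorithm 1: NS-Sieve at radius $r$**

1. Let $P$ be an empty list of anchors.
2. *(Start an epoch.)* Set $b=k+t-|P|$. If $b=0$, fail. Otherwise set $U=\mathcal V$, $H=\emptyset$, and
$$\lambda=\frac{2L}b,\qquad\theta=\frac t{16kbL}.$$
3. *(Start a phase.)* If $U=\emptyset$, return $P\cup H$. Otherwise set $m=|U|$.
4. For each $f\in\mathcal V$ in turn: if $\mathrm{Large}(A(f)\cap U,\lambda m)$, add $f$ to $H$ and delete $A(f)$ from $U$.
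5. Call $\mathrm{Sweep}(a)$ for each $a\in P$.
6. While $|U|>m/2$: if this epoch has already added $\lceil b/2\rceil$ anchors, go to line 2. Otherwise draw $a$ uniformly from $U$, append it to $P$, and call $\mathrm{Sweep}(a)$.
7. Go to line 3.

**Sweep$(a)$.** For each $f\in A(a)$ in turn, let $X=U\cap A(f)\cap B(a)$. If $\mathrm{Large}(X,\theta m)$, delete $X$ from $U$. Membership in $B(a)$ is tested only for points already found to lie in $A(f)$.

We also declare failure if the output would have more than $k+t$ points, or if the query count exceeds ten times the bound on its expectation derived in Appendix D.

#### 2) NS-Sieve: Correctness and Query Complexity

**Theorem 5.** *For $1\le t\le k$ and $\varepsilon>0$, NS-Sieve yields an efficient $(k+t,\varepsilon)$-algorithm with query complexity*
$$\tilde O\Big(\frac kt\Big(nk+\frac n{\varepsilon^2}\Big)\Big).$$

The proof is in Appendix D. A sweep leaves few points of the anchor's cluster in $U$, so later anchors rarely fall in that cluster, and the $t$ extra centers absorb those that do. The number of fine estimates per point is governed by $\lambda/\theta$, which is the same in every epoch.

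Taking $t=\min\{k,\lfloor(\beta-1)k\rfloor\}$ and applying Theorems 1, 2 and 4 gives the following.

**Corollary.** *Fix $\beta>1$. In each of the following cases, the optimal query complexity with $\beta k$ centers is $\tilde\Theta(nk+n/\varepsilon^2)$:*

1. *among efficient algorithms, under the assumptions of Theorem 4(1);*
2. *among all algorithms, if $\beta<2$, $\varepsilon^{-2}\le n/k$, and $k$ and $n/k$ exceed a constant depending on $\beta$.*

### B. NS-Peel

#### 1) NS-Peel: Algorithm

With unlimited computation, $k$ centers that cover almost all points can be found from coarse estimates alone. The next algorithm does this $\ell-1$ times and saves its last $k$ centers for the few remaining points.

**Algorithm 2: NS-Peel at radius $r$**

1. Set $U=\mathcal V$ and $\theta=\Lambda^{-1/\ell}$.
2. Repeat $\ell-1$ times, unless $U$ is empty. Draw $\lceil2k\ln n/\theta\rceil$ uniform points of $U$ and compute their coarse distances to all points. By exhaustive search, find $k$ points $f$ whose sets $A(f)$ cover the sample. Open them and delete their sets from $U$.
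3. If $|U|>\theta^{\ell-1}n$, fail.
4. If $\Lambda<n/k$: while $U\ne\emptyset$, open any $a\in U$ and delete $B(a)$ from $U$. Fail if this needs more than $k$ centers.
5. If $\Lambda=n/k$: compute all coarse distances between $U$ and $\mathcal V$. By exhaustive search, find and open $k$ points $f$ whose sets $A(f)$ cover $U$.

The algorithm fails if an exhaustive search finds nothing. Otherwise it returns the opened points.

#### 2) NS-Peel: Correctness and Query Complexity

**Theorem 6.** *For every fixed integer $\ell\ge1$ and every $\varepsilon\in[0,1/2]$, NS-Peel yields an $(\ell k,\varepsilon)$-algorithm with query complexity $\tilde O(nk\Lambda^{1/\ell})$.*

The proof is in Appendix E. With $\ell=\lfloor\beta\rfloor$, this matches Theorem 2 up to a factor of $k$ and logarithmic factors. With $\ell=1$, it gives the bounds $\tilde O(nk/\varepsilon^2)$ and $\tilde O(n^2)$ quoted earlier.

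## VII. Conclusion

For polynomially large $k$ and $1/\varepsilon$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the query complexity of efficient noisy $k$-center with any constant factor $\beta>1$ more centers. We also showed that unrestricted algorithms can need polynomially fewer queries.

Two gaps remain. With exactly $k$ centers, in the range of Theorem 3, we only know that the coefficient of $n/\varepsilon^2$ lies between $k^{1/3}$ and $k$, up to logarithmic factors. For unrestricted algorithms, Theorems 2 and 6 differ by a factor of $k$. Our lower bounds use general metrics, and we make no claim that they hold in Euclidean space or under Dimension Sampling.

## Appendix A. Proof of Theorem 1

We use the chain rule for adaptive sampling [19]. Suppose an algorithm makes a bounded number of queries $e_1,e_2,\dots$, and let $\mathbb P,\mathbb P'$ be the laws of its run under distance tables $d,d'$. Then
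$$\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12\,\mathbb E\sum_i\big(d(e_i)-d'(e_i)\big)^2,\tag{2}$$
where the expectation is under $\mathbb P$. This remains true for joint laws when both tables are functions of the same hidden random data.

**Lemma 1.** *Let $d$ be determined by hidden random data $\omega$. Suppose $\mathcal V$ contains $R$ fixed disjoint sets, called bundles. Suppose $\omega$ gives each bundle a label, uniform on a set of size $D$ and independent of the rest of $\omega$. Let $O$ consist of $u$ bundles drawn uniformly, independently of each other and of $\omega$. Let $d_O$ be a table determined by $(\omega,O)$ such that:*

1. *$d_O$ does not depend on the labels of the bundles in $O$;*
2. *$|d-d_O|\le\eta$, and $d=d_O$ on pairs with no endpoint in a bundle of $O$;*
3. *on each fixed pair, $d\ne d_O$ has probability at most $1/D$, conditionally on $O$ and on all of $\omega$ except the labels in $O$.*

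*Let $\mathbb P$ and $\mathbb P_O$ be the laws of $(\omega,O,\mathcal S)$ when an algorithm with $T\le RD/(4000u\eta^2)$ queries runs on $d$ and on $d_O$. Then $\mathbb P_O(\mathcal E)\ge\mathbb P(\mathcal E)-1/10$ for every event $\mathcal E$.*

*Proof.* Let $\tau=D/(100\eta^2)$. Stop the algorithm just before the number of queries touching $O$ would exceed $\tau$. On $d$, the run is independent of $O$, so Markov's inequality bounds the probability of stopping by $2uT/(R\tau)\le1/20$.

On $d_O$, the run is independent of the labels in $O$, given $O$ and the remaining data. By (2), the divergence from the stopped run on $d_O$ to the stopped run on $d$ is at most $\tau\eta^2/(2D)=1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. Apply this to the event that the algorithm is not stopped and $\mathcal E$ occurs. ∎

*Proof of Theorem 1.* Give each point an independent uniform label in $\{1,\dots,k-1\}$. Let distances be $1$ between equal labels and $1+\eta$ otherwise. In $d_O$, one uniformly chosen point is at distance $1+\eta$ from all others. Both tables are metrics with $\mathrm{OPT}=1$.

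On $d$, the chosen point lies outside $\mathcal S$ with probability at least $1/2$. Apply Lemma 1 with singleton bundles, $u=1$ and $D=k-1$. If $T\le n(k-1)/(4000\eta^2)$, the point lies outside $\mathcal S$ with probability at least $0.4$ on $d_O$.

For part 1, take $\eta=2$. Omitting the point then gives $\Delta(\mathcal S)=3>2+\varepsilon$. For part 2, take $\eta=\varepsilon$. The label classes and the chosen point form at most $k$ groups, and greedy selects from an unrepresented group whenever one exists. Its output therefore contains the chosen point. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Proposition 1.** *Fix integers $\ell,w\ge1$ and $\gamma\in(0,1)$, and let $u=\lceil12/\gamma\rceil$. There are constants $C\ge300$ and $c>0$, depending only on $\ell,w,\gamma$, with the following property. Let $D\ge1$ be an integer, $N$ a positive multiple of $w$, $\theta\in(0,1]$, and $\varepsilon>0$. Set*
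$$q=\lceil(\ell+1)\theta^{-\ell}\ln n\rceil,\qquad q_0=\begin{cases}1&\ell=1,\\ \lceil\ell\,\theta^{1-\ell}\ln n\rceil&\ell\ge2.\end{cases}$$
*Suppose that*
$$k\ge ND+N/w+u,\qquad s\le ND+(1-\gamma)\ell N,\qquad n\ge Ck\max\{D^2,q\}.$$
*Then every $(s,\varepsilon)$-algorithm makes more than*
$$cn\min\Big\{\frac N{D\varepsilon^2},\ \frac N{kD\theta},\ \frac D{q_0\varepsilon^2}\Big\}\tag{3}$$
*queries.*

*Proof.* Suppose the query limit $T$ is at most (3). Put $\eta=2\varepsilon\le1$. Note that $q_0\le q$ and $s\le(\ell+1)ND\le(\ell+1)k$.

**The points.** There are $N$ *classes*, divided into *groups* of $w$ classes. Each class has $D$ *blocks*.

- Block $p$ has a set $F_p$ of $K=\lfloor n/(4k)\rfloor\ge n/(8k)$ *facilities*. It also has $q$ *hard clients*, of types $1,\dots,q$.
- Each class has $\lfloor n/(4Nq_0)\rfloor$ *bundles*. A bundle consists of $q_0$ *easy clients*, of types $1,\dots,q_0$. The total number of bundles is $R\ge n/(8q_0)\ge Ck/8$.
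- The remaining points form a set $Y$ with $|Y|\ge n/4$.

A client is *listed* for a facility $f$ if it is a hard client of the block of $f$, or an easy client of the class of $f$.

**The hidden data.** Make the following choices independently.

- Each group $g$ has a uniform *hub* $y_g\in Y$.
- Each block $p$ has a uniform *true facility* $f_p\in F_p$. Its other facilities are *false*.
- Each facility $f$ and type $i\le q$ have a bit $X_{f,i}$, equal to one with probability $\theta$.
- Each bundle has a *home*, uniform among the $D$ blocks of its class. The home of a hard client is its own block.

A pair $(f,v)$ is *flawed* if $f$ is false, $v$ is listed for $f$, and $X_{f,i}=1$ for the type $i$ of $v$.

**The metric.** The table below defines $d$ on distinct points. Here $y,y'\in Y$, the points $f,f'$ are facilities, and $v,v'$ are clients.

| Pair | Distance |
|---|---|
| $y,y'$ | $1$ |
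| $f,f'$ | $2$ |
| $y,f$ | $1$ if $y$ is the hub of the group of $f$; otherwise $1+\eta$ |
| $y,v$ | $2$ if $y$ is the hub of the group of $v$; otherwise $2+\eta$ |
| $v,v'$ | $1$ if in the same bundle; otherwise $2$ if they share a home; otherwise $2+\eta$ |
| $f,v$ listed and not flawed | $1$ if the home of $v$ is the block of $f$; otherwise $1+\eta$ |
| any other $f,v$ | $2$ if $v$ is easy and its home is the block of $f$; otherwise $2+\eta$ |

Let $O$ consist of $u$ independent uniform bundles. The table $d_O$ follows the same rules, except that bundles in $O$ have no home.

All distances lie in $\{1,1+\eta,2,2+\eta\}$. To verify the triangle inequality, it thus suffices to check that any two points at distance one from a common point $z$ are within distance two of each other. The points at distance one from $z$ are as follows.

- If $z\in Y$, they are facilities or points of $Y$.
- If $z\in F_p$, they are the hub of its group and clients with home $p$.
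- If $z$ is a hard client, they are facilities of its block.
- If $z$ is an easy client, they are members of its bundle and facilities of its home, if it has one.

In each case the table gives pairwise distances at most two. So $d$ and $d_O$ are metrics. The hubs, the true facilities and one point from each bundle of $O$ cover everything at radius one. There are at most $k$ of these points, so $\mathrm{OPT}=1$ in both metrics. A correct output must therefore have $\Delta(\mathcal S)\le2$.

Let $\mathcal G$ be the event that every set of at most $\ell$ facilities has a common type $i\le q$ with all its bits equal to one, and every set of at most $\ell-1$ facilities has such a type $i\le q_0$. A union bound gives $\mathbb P(\mathcal G)\ge1-2/n$. Until the last step, the algorithm runs on $d$.

**Step 1: Few hubs are found.** Let $T_g$ count queries between $Y$ and the points of group $g$. Draw an independent uniform $y'\in Y$. Let $\mathbb P^+$ be the law of the experiment in which both $y_g$ and $y'$ act as hubs of $g$. This changes only entries between $y'$ and group $g$, each by at most $\eta$. Under $\mathbb P$, the point $y'$ is independent of the run, so (2) gives
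$$J:=\mathrm{KL}(\mathbb P\|\mathbb P^+)\le\frac{\eta^2\,\mathbb ET_g}{2|Y|}.$$
The Hellinger inequality gives $|\sqrt{\mathbb P(\mathcal E)}-\sqrt{\mathbb P^+(\mathcal E)}|\le\sqrt J$ for every event $\mathcal E$. Under $\mathbb P^+$, the points $y_g$ and $y'$ are exchangeable. Applying the inequality twice,
$$\sqrt{\mathbb P(y_g\in\mathcal S)}\le\sqrt{\mathbb P(y'\in\mathcal S)}+2\sqrt J.$$
Since $\mathbb P(y'\in\mathcal S)\le s/|Y|$, we obtain
$$\mathbb P(y_g\in\mathcal S)\le\frac{2s+4\eta^2\,\mathbb ET_g}{|Y|}.\tag{4}$$

**Step 2: Few true facilities are found.** Let $T_p$ count queries between $F_p$ and clients. A bit $X_{f,i}$ affects only the distances from $f$ to listed clients of type $i$, and the run reveals nothing about it until such a pair is queried. Hence the expected number of facilities in $F_p$ for which a flawed pair is queried is at most $\theta\,\mathbb ET_p$.

Draw an independent uniform $f'\in F_p$, and consider the experiment in which both $f_p$ and $f'$ are true. Couple the two runs with the same coins and noise. They agree unless the original run queries a flawed pair of $f'$, which has probability at most $\theta\,\mathbb ET_p/K$. In the new experiment, $f_p$ and $f'$ are exchangeable. Using the coupling twice,
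$$\mathbb P(f_p\in\mathcal S)\le\frac{\mathbb E|\mathcal S\cap F_p|+2\theta\,\mathbb ET_p}K.\tag{5}$$

Call a class *cracked* if $\mathcal S$ contains the hub of its group or one of its true facilities. Let $x$ be the number of cracked classes. Summing (4) and (5), and using $\sum_gT_g\le T$ and $\sum_pT_p\le T$,
$$\mathbb Ex\le\frac{8Ns+64w\varepsilon^2T+8ks+16k\theta T}n\le\frac{16(\ell+1)N}{CD}+\frac{(64w+16)cN}D.$$
For large $C$ and small $c$, this is at most $\gamma N/(200D)$. Thus, with probability at least $2/3-1/50-2/n\ge0.64$, the output is correct, $\mathcal G$ holds, and $x\le\gamma N/(4D)$. Assume these three events in the next step.

**Step 3: Many classes are exposed.** Consider a block $p$ of an uncracked class. Its hard clients are within distance two of $\mathcal S$. By $\mathcal G$, this requires $\mathcal S$ to contain a client with home $p$, or at least $\ell+1$ facilities of $F_p$. Every uncracked class therefore contains at least $D$ points of $\mathcal S$.

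Call an uncracked class *exposed* if $\mathcal S$ contains at most $\ell-1$ of its facilities. An uncracked class that is not exposed contains at least $D+\ell$ points of $\mathcal S$. Indeed, either all $D$ blocks contribute a client in addition to these $\ell$ facilities, or some block contributes $\ell+1$ facilities and every other block contributes a point. If $e$ classes are exposed, then
$$s\ge D(N-x)+\ell(N-x-e).$$
The bound on $s$ gives $e\ge\gamma N-2Dx\ge\gamma N/2$.

At most $s$ bundles meet $\mathcal S$, and $s/R\le\gamma/4$ for large $C$. So at least a fraction $\gamma/4$ of the bundles lie in exposed classes and avoid $\mathcal S$.

**Step 4: An outlier is missed.** Let $\mathcal E$ be the event that $\mathcal G$ holds and some bundle of $O$ lies in an exposed class and avoids $\mathcal S$. On $d$, the choice of $O$ is independent of the run. Hence $\mathbb P(\mathcal E)\ge0.64(1-e^{-3})\ge0.6$.

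Lemma 1 applies with the homes as labels. An entry changes only if the home of a bundle in $O$ equals the block or the home of the other endpoint, and this has conditional probability at most $1/D$. For small $c$, the last term in (3) gives the required bound on $T$. Thus $\mathbb P_O(\mathcal E)\ge1/2$.

On $\mathcal E$, the bundle in question has a member that is flawed for every facility of its class in $\mathcal S$. In $d_O$, this member is at distance $2+\eta$ from every point of $\mathcal S$. The algorithm therefore fails with probability at least $1/2$, a contradiction. ∎

*Proof of Theorem 2.* Increasing $\varepsilon$ to $\sqrt{k/n}$, if it is smaller, makes the task easier and leaves $\Lambda$ unchanged. So assume $\varepsilon>0$. Set
$$\ell=\lfloor\beta\rfloor,\quad\zeta=\ell+1-\beta,\quad\gamma=\zeta/(2\ell),\quad w=\lceil4\beta/\zeta\rceil,\quad D=1.$$
Let $N$ be the largest multiple of $w$ with $N+N/w+u\le k$. For large $k$, we have $N\ge k/3$ and $\beta k\le(\beta+\zeta/2)N=N+(1-\gamma)\ell N$.

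Let $C'=2(\ell+1)C$ and $\theta=(C'\ln n/\Lambda)^{1/\ell}$. If $\theta>1$, the claim follows from Theorem 1. Otherwise $q\le2(\ell+1)\Lambda/C'\le n/(Ck)$, so Proposition 1 applies. The first two terms of the minimum in (3) are at least $1/(3\theta)$. The third satisfies
$$\frac1{q_0\varepsilon^2}\ge\frac{\Lambda\theta^{\ell-1}}{2\ell\ln n}=\frac{C'}{2\ell\theta}.$$
The algorithm thus makes $\Omega(n/\theta)$ queries. ∎

*Proof of Theorem 3.* Set $\ell=1$, $w=8$, $\gamma=1/2$, $t'=\max\{t,k^{2/3}\}$ and $D=\lfloor k/(20t')\rfloor$. For large $k$, we have $D\ge1$ and $k/(40t')\le D\le k^{1/3}/20$.

Let $N$ be the largest multiple of $8$ with $N(D+1/8)+u\le k$. For large $k$, we have $N\ge k/(2D)\ge10t'$ and $8D+1+u\le N/4$. By the maximality of $N$,
$$k+t<ND+N/8+(8D+1+u)+t\le ND+N/2.$$

Take $\theta=4Ck\ln n/n$. The assumption on $n$ gives $\theta\le4C\varepsilon^2/k\le1$ and $n\ge CkD^2$ for large $k$. Also $q\le4\ln n/\theta=n/(Ck)$, so Proposition 1 applies. Since $k\ge8D^3$,
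$$\frac N{D\varepsilon^2}\ge\frac D{\varepsilon^2},\qquad\frac N{kD\theta}\ge\frac k{8CD^2\varepsilon^2}\ge\frac D{C\varepsilon^2}.$$
As $q_0=1$, the algorithm makes $\Omega(nD/\varepsilon^2)$ queries. ∎

## Appendix C. Proof of Theorem 4

**Fact** ([18]). *There is a constant $c_0>0$ for which the following is NP-hard. Given a set system on $m$ elements and an integer $g$ such that some $g$ sets cover all elements, find a cover with at most $c_0g\ln m$ sets.*

Choose $\alpha\in(0,1/12)$ with $6\beta/\ln(1/(6\alpha))\le c_0/2$. Put $u=\lceil3/\alpha\rceil$ and $c=1/(64000u)$. Suppose an efficient algorithm as in part 1 exists.

We first show how to find, in randomized polynomial time, at most $6\beta g$ sets that cover all but a fraction $6\alpha$ of the elements. Let the system have $M$ sets. Choose $n$ polynomially large in $m+M+g$ so that
$$k\ge2(g+u),\qquad k(m+M)\le n/2,\qquad\beta k\le\alpha n/4.$$
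Make $h=\lfloor(k-u)/g\rfloor\ge k/(2g)$ disjoint copies of the system. Represent each set of each copy by one point, and each element of each copy by $\lfloor n/(2hm)\rfloor$ *clients*. The number $R$ of clients lies in $[n/4,n/2]$. Add padding points to bring the total to $n$.

Any two non-clients are at distance one. A set is at distance one from the clients of its elements in the same copy. All other distances are two. Call this metric $d$.

Let $O$ consist of $u$ independent uniform clients. Obtain $d_O$ by adding $2\varepsilon$ to every distance with an endpoint in $O$. This is a metric: distances are at most $2+2\varepsilon$, and every two-edge path involving a point of $O$ has at least that length. The $hg$ sets of the covers, together with $O$, show that $\mathrm{OPT}=1$ for $d_O$.

Let $\mathcal E$ be the event that some client of $O$ is neither in $\mathcal S$ nor at $d$-distance one from it. On $d_O$, this event forces $\Delta(\mathcal S)=2+2\varepsilon$, so $\mathbb P_O(\mathcal E)\le1/3$. Lemma 1, with singleton bundles, $D=1$ and $\eta=2\varepsilon$, gives $\mathbb P(\mathcal E)\le1/3+1/10$.

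Run the algorithm on $d$ with a simulated oracle. Let $Z$ be the fraction of clients neither in $\mathcal S$ nor at distance one from it. Since $O$ is independent of this run,
$$\mathbb P(\mathcal E)\ge(1-e^{-3})\,\mathbb P(Z>\alpha).$$
Hence $Z\le\alpha$ with probability more than $1/2$.

In that case, the sets in $\mathcal S$ miss at most a fraction $\alpha+\beta k/R\le2\alpha$ of the clients. On average, a copy contains at most $\beta k/h\le2\beta g$ sets of $\mathcal S$. Fewer than a third of the copies contain more than $6\beta g$ of these sets, and fewer than a third have uncovered fraction above $6\alpha$. Some copy therefore supplies the desired partial cover. Success can be checked, so repetition makes the failure probability exponentially small.

Now repeat on the uncovered elements, which can still be covered by $g$ sets. After at most $1+\ln m/\ln(1/(6\alpha))$ rounds, no element remains. The number of sets used is at most $6\beta g+(c_0/2)g\ln m$, which is at most $c_0g\ln m$ for large $m$. Bounded $m$ can be handled by exhaustive search. By the Fact, $\mathrm{NP}\subseteq\mathrm{BPP}$. This proves part 1.

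For part 2, an efficient $(\beta k,0)$-algorithm makes at most $n^\nu$ queries for some integer $\nu\ge1$ and all large $n$. It is also a $(\beta k,n^{-\nu})$-algorithm, contradicting part 1. ∎

## Appendix D. Proof of Theorem 5

A point is deleted from $U$ only if it lies in $A(f)$ for some $f\in H$, or in $B(a)$ for some $a\in P$. So every returned set has $\Delta\le2r+\varepsilon/2$. It remains to bound the failure probability when $r\ge\mathrm{OPT}$.

An abandoned epoch replaces $b$ by $\lfloor b/2\rfloor$, and a completed phase halves $|U|$. There are thus at most $L$ epochs, each with at most $L$ phases. The test Large is called at most $2n^2L^2$ times, so it errs at some point with probability at most $1/20$. In the analysis below, we stop the run at its first error.

**Number of centers.** Each heavy center deletes at least $\lambda m$ points, so a phase adds at most $1/\lambda$ of them. Thus $|H|\le L/\lambda=b/2$. The epoch adds at most $\lceil b/2\rceil$ anchors, so an output has at most $k+t$ points.

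Suppose $a\in\mathcal C_i$. By (1), $c_i\in A(a)$ and
$$\mathcal C_i\cap U\subseteq U\cap A(c_i)\cap B(a).$$
After $\mathrm{Sweep}(a)$, and for the rest of the phase, we therefore have $|\mathcal C_i\cap U|<2\theta m$.

Call a draw in line 6 a *collision* if it falls in a cluster that already contains an anchor. All earlier anchors have been swept in the current phase, and $|U|>m/2$. The conditional probability of a collision is thus at most
$$4k\theta=\frac t{4bL}.$$
An epoch makes at most $b$ draws, so the expected total number of collisions is at most $t/4$. Failure in line 2 requires $k+t$ anchors, and hence at least $t$ collisions. Its probability is at most $1/4$.

**Number of estimates.** After line 4, and for the rest of the phase,
$$|A(f)\cap U|<2\lambda m\quad\text{for every }f.\tag{6}$$
By the symmetry of $A$, a newly drawn anchor satisfies
$$\mathbb E|A(a)|=\frac1{|U|}\sum_{f\in\mathcal V}|A(f)\cap U|\le4\lambda n=\frac{8Ln}b.$$
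Summing over at most $b$ draws in each epoch gives $\mathbb E\sum_{a\in P}|A(a)|\le8L^2n$. Each anchor is swept at most once per phase. The expected number of calls to Large within sweeps is therefore at most $8L^4n$.

In every epoch,
$$\frac1\lambda\le k,\qquad\frac1\theta\le\frac{32k^2L}t,\qquad\frac\lambda\theta=\frac{32kL^2}t.$$
The estimates are used as follows.

- Line 4 uses $O(n\log n/\lambda)$ coarse estimates per phase. Computing the sets $A(a)$ uses at most $2kn$ in total.
- A call to Large within a sweep samples $O(|U|\log n/(\theta m))$ points. It uses $O(\log n/\theta)$ coarse estimates and, by (6), an expected $O(\lambda\log n/\theta)$ fine estimates.
- Sweeps perform at most $1/\theta$ deletions per phase. Each uses at most $m$ coarse estimates and, by (6), at most $2\lambda m$ fine estimates.

In expectation, the run uses $\tilde O(nk^2/t)$ coarse and $\tilde O(nk/t)$ fine estimates. This amounts to $\tilde O\big(\frac kt(nk+n/\varepsilon^2)\big)$ queries. The probability of exceeding ten times this bound is at most $1/10$.

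The total failure probability is at most $1/20+1/4+1/10<1/2$. All steps take polynomial time, and the radius search of Section VI completes the proof. ∎

## Appendix E. Proof of Theorem 6

The algorithm opens at most $\ell k$ points, and every returned set has $\Delta\le2r+\varepsilon/2$. Suppose $r\ge\mathrm{OPT}$. By (1), every exhaustive search succeeds. Each center opened in line 4 deletes a new cluster, so that line also succeeds.

In one iteration of line 2, fix $k$ points whose sets $A(f)$ miss more than $\theta|U|$ points of $U$. They cover the sample with probability at most $(1-\theta)^{2k\ln n/\theta}\le n^{-2k}$. Take a union bound over the at most $n^k$ choices and the $\ell-1$ iterations. With probability at least $1-\ell/n$, line 3 is reached with
$$|U|\le\theta^{\ell-1}n=\frac n{\theta\Lambda}.$$
This probability is at least $1/2$ when $n\ge2\ell$. For smaller $n$, we may instead estimate all distances coarsely and search exhaustively.

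Line 2 uses $\tilde O(nk/\theta)$ queries. If $\Lambda<n/k$, then $\Lambda=\varepsilon^{-2}$, and line 4 uses $\tilde O(k|U|/\varepsilon^2)=\tilde O(nk/\theta)$ queries. The radius search of Section VI finishes this case.

If $\Lambda=n/k$, line 5 uses $\tilde O(n|U|)=\tilde O(nk/\theta)$ queries. No fine estimates are used, and every output has $\Delta\le r+1/2$. A radius search with spacing $1/4$ then gives $\Delta\le\mathrm{OPT}+3/4\le2\,\mathrm{OPT}$, which also covers $\varepsilon=0$. Since $1/\theta=\Lambda^{1/\ell}$, the theorem follows. ∎
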